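# UNIFORM CALMNESS AND THE ORDER OF PARTIAL EXACT PENALIZATION FOR BILEVEL PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study uniform calmness, which Dempe and Zemkoho proposed as a sufficient condition for the partial calmness of a bilevel program. The condition is not sufficient, and we determine what it yields instead. We assume continuously differentiable lower level data, nonempty and locally bounded solution sets, and the Mangasarian-Fromovitz constraint qualification at the lower level solutions. Uniform calmness is then characterized through active index sets. It forces the lower level solution set to have a finite number $k$ of connected components, and partial calmness follows when $k=1$. For polynomial data of degree $d$ in $n$ upper and $m$ lower level variables, the $\theta$-th power of the optimal value constraint is an exact penalty for $1/\theta=d(6d-3)^{n+km-1}$. When $2\le k\le n$, examples show that the growth $d^{n+km}$ is optimal up to a factor independent of $d$. Even with convex quadratic constraints and a concave quadratic lower level cost, $1/\theta\ge 2^{n(m-3)}$ can be necessary.

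*2020 Mathematics Subject Classification.* 90C26, 90C31, 90C46, 14P10.

*Key words and phrases.* Bilevel programming, optimal value function, uniform calmness, partial calmness, Hölder error bound.

## 1. INTRODUCTION

We consider the optimistic bilevel program
$$\min F(x,y)\ \text{ s.t. }\ x\in X,\ y\in\Psi(x), \tag{1.1}$$
where $X:=\{x\in\mathbb R^n\mid G(x)\le0,\ H(x)=0\}$ is closed and $\Psi(x)$ is the set of global minimizers of the lower level problem
$$\min f(x,y)\ \text{ s.t. }\ y\in K(x):=\{y\in\mathbb R^m\mid g(x,y)\le0,\ h(x,y)=0\}. \tag{1.2}$$
Let $\varphi(x)$ be the optimal value of (1.2), and put
$$\Omega:=\{(x,y)\mid x\in X,\ y\in K(x)\},\qquad \mathcal G(x,y):=f(x,y)-\varphi(x).$$
The feasible set of (1.1) is $C:=\{z\in\Omega\mid\mathcal G(z)=0\}$. The problem is *partially calm* at a local solution $\bar z$ if, for some $r>0$, this point locally minimizes $F+r\mathcal G$ on $\Omega$. This property, due to Ye and Zhu [2], is the usual route to Karush-Kuhn-Tucker (KKT) conditions for (1.1).

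Ye and Zhu derived partial calmness from the estimate
$$\operatorname{dist}(y,\Psi(x))\le\alpha\,\mathcal G(x,y), \tag{1.3}$$
required on all of $\Omega$. It is enough to have (1.3) near $\bar z$; see Henrion and Surowiec [3] and Mehlitz, Minchenko and Zemkoho [4]. In [4, Remark 3.7] this local estimate is obtained from a constant rank condition together with the inner semicontinuity of $\Psi$.

Dempe and Zemkoho [1] proposed a condition that can be examined one parameter at a time. Their *uniform calmness* asks for (1.3) with a common $\alpha$, but only for $y$ in a neighborhood of $\Psi(x)$ that may depend on $x$. Theorems 4.4 and 4.6 of [1] together assert that this implies partial calmness. The conclusion of [1] raises the question of how the calmness constants should be chosen.

In the present paper we first observe that this implication fails, and we then measure how much of it survives. Under assumption (A) of Section 2, the answer depends on the number $k$ of connected components of $\Psi(\bar x)$. For $k=1$ the implication is true, with an explicit penalty parameter. For polynomial data of degree at most $d$, let $\theta^*$ be the supremum of the orders $\theta\le1$ for which $\mathcal G^\theta$ is always an exact penalty under uniform calmness. We prove that
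$$2\left\lfloor\frac d{4k}\right\rfloor^{n+km}\le\frac1{\theta^*}\le d(6d-3)^{n+km-1}\qquad(2\le k\le n,\ d\ge8k). \tag{1.4}$$
In this range, each further component costs a factor of order $d^m$.

The closest quantitative result known to us is due to Li, Mordukhovich, Nghia and Pham [5]. Their error bounds for polynomial marginal functions need no calmness, and the power of the degree in their exponents contains the product $nm$. The upper bound in (1.4) replaces this product by $n+km$. A second family of examples shows that the product cannot be avoided in general, even for quadratic data. We know of no earlier lower bound containing it.

The paper is organized as follows. Section 2 collects the assumptions and tools. Section 3 characterizes uniform calmness and supplies the calmness constants. Section 4 eliminates $\varphi$ and derives the exact penalties. Section 5 contains the lower bounds.

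## 2. PRELIMINARIES

Norms are Euclidean, $B(w,\delta)$ is an open ball, and $a^+:=\max\{a,0\}$ componentwise. We write $N_A$ for the basic normal cone to $A$, $I(x,y):=\{i\mid g_i(x,y)=0\}$ for the active set, and $L:=f+\lambda^\top g+\mu^\top h$ for the lower level Lagrangian. We fix $\bar x\in X$ and use the following assumption.

**(A)** The functions $f,g,h$ are continuously differentiable. The sets $\Psi(x)$ are nonempty and uniformly bounded for $x\in X$ near $\bar x$. The system defining $K(\bar x)$ satisfies the Mangasarian-Fromovitz constraint qualification (MFCQ) at every point of $\Psi(\bar x)$.

Let (A) hold and $\bar y\in\Psi(\bar x)$. By Robinson's stability theorem [6], there is $\kappa>0$ such that
$$\operatorname{dist}(y,K(x))\le\kappa\big(\|g(x,y)^+\|+\|h(x,y)\|\big) \tag{2.1}$$
for all $(x,y)$ near $(\bar x,\bar y)$. For such points with $y\in K(x)$ we have $I(x,y)\subseteq I(\bar x,\bar y)$. Moreover, $N_{K(x)}(y)$ consists of the vectors $\nabla_yg(x,y)^\top\lambda+\nabla_yh(x,y)^\top\mu$ with $\lambda\ge0$ supported in $I(x,y)$ [7, Theorem 6.14]. After enlarging $\kappa$, the dual form of the MFCQ and compactness of the unit sphere give
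$$\|(\lambda,\mu)\|\le\kappa\,\|\nabla_yg(x,y)^\top\lambda+\nabla_yh(x,y)^\top\mu\| \tag{2.2}$$
near $(\bar x,\bar y)$, for all $\mu$ and all $\lambda\ge0$ supported in $I(\bar x,\bar y)$.

Let $x\to\bar x$ in $X$. By (2.1), $\operatorname{dist}(\bar y,K(x))\to0$, so that $\limsup\varphi(x)\le\varphi(\bar x)$. Cluster points of lower level solutions therefore lie in $\Psi(\bar x)$. By uniform boundedness,
$$\varphi(x)\to\varphi(\bar x)\qquad\text{and}\qquad\sup_{y\in\Psi(x)}\operatorname{dist}(y,\Psi(\bar x))\to0. \tag{2.3}$$

**Definition 2.1.** Problem (1.2) is *uniformly calm near* $\bar x$ if there is $\alpha>0$ with the following property. For every $x\in X$ near $\bar x$, each point of $\Psi(x)$ has a neighborhood $V$ such that (1.3) holds for all $y\in K(x)\cap V$. If this is true for all $x\in X$, the problem is *uniformly calm*.

Since $f$ is continuous, this says that the mappings $M_x(t):=\{y\in K(x)\mid\mathcal G(x,y)+t\le0\}$ are calm on $\{0\}\times\Psi(x)$ with constants at most $\alpha$. That is the definition in [1].

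**Definition 2.2.** Let $0<\theta\le1$. Problem (1.1) is *partially calm of order* $\theta$ at $\bar z\in C$ if $\bar z$ locally minimizes $F+r\mathcal G^\theta$ on $\Omega$ for some $r>0$.

We need the gradient inequality of D'Acunto and Kurdyka [8]. If a polynomial $P$ of degree at most $e$ in $M$ variables, with $e,M\ge2$, vanishes at $\bar w$, then near $\bar w$
$$\|\nabla P\|\ge c\,|P|^{1-1/(e(3e-3)^{M-1})}\quad\text{for some }c>0. \tag{2.4}$$
The next consequence is known for equations [9], and [10] contains related bounds for inequalities. We give the proof because the exponent must not depend on the number of inequalities.

**Lemma 2.3.** *Let $P_1,\dots,P_q$ be polynomials of degree at most $d$ in $M\ge2$ variables, and let $\bar w\in S:=\{w\mid P_i(w)\le0\ \forall i\}$. Put $R:=d(6d-3)^{M-1}$. Then there is $c>0$ such that $\operatorname{dist}(w,S)\le c\,(\max_iP_i(w)^+)^{1/R}$ near $\bar w$.*

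*Proof.* The function $E:=\sum_i(P_i^+)^2$ is continuously differentiable. At a point $w$ it has the same value and gradient as the polynomial $\sum_{i\in A}P_i^2$, where $A:=\{i\mid P_i(w)>0\}$. This polynomial vanishes at $\bar w$ when $w$ is near $\bar w$. Apply (2.4) with $e=2d$ to these finitely many polynomials. We obtain $c_1>0$ such that $\|\nabla(E^{1/(2R)})\|\ge2c_1$ at all points near $\bar w$ where $E>0$.

Let $w'$ minimize $E^{1/(2R)}+c_1\|\cdot-w\|$. Then $c_1\|w'-w\|\le E(w)^{1/(2R)}$, so $w'\to\bar w$ as $w\to\bar w$. If $E(w')>0$, minimality gives $\|\nabla(E^{1/(2R)})(w')\|\le c_1$, a contradiction. Hence $w'\in S$. $\square$

## 3. A CHARACTERIZATION OF UNIFORM CALMNESS

We start with a counterexample. Up to normalization, its lower level problem is that of Bai and Ye [11, Example 3.1], who use it to compare partial and directional calmness.

**Example 3.1.** Let $X:=[-\frac12,\frac12]$, $K(x):=[0,1]$ and
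$$F(x,y):=x+y,\qquad f(x,y):=y(1-y)+x^3y.$$
Then $\Psi(x)=\{0\}$ for $x>0$, $\Psi(0)=\{0,1\}$ and $\Psi(x)=\{1\}$ for $x<0$. Hence $(0,0)$ is the unique global solution of (1.1). We have $\mathcal G=y(1-y+x^3)$ for $x\ge0$ and $\mathcal G=(1-y)(y-x^3)$ for $x\le0$. So (1.3) holds with $\alpha=2$ whenever $\operatorname{dist}(y,\Psi(x))<\frac12$, and the hypotheses of [1, Theorem 4.4] are met.

However, $(F+r\mathcal G)(x,0)=x-rx^3<0$ for small $x<0$, so partial calmness fails. The KKT conditions fail too, since equation (3.9) of [1] reads $1=0$. The original result of Ye and Zhu, which requires (1.3) on all of $\Omega$, is not affected.

For the rest of this section, let (A) hold and $\bar y\in\Psi(\bar x)$. For $J\subseteq I(\bar x,\bar y)$ define
$$\sigma_J:=\min\{\|\nabla_yL(\bar x,\bar y,\lambda,\mu)\|\mid\lambda\ge0,\ \lambda_i=0\text{ for }i\notin J\}.$$
Put
$$\mathcal J(\bar y):=\{J\subseteq I(\bar x,\bar y)\mid\sigma_J=0\},\qquad\sigma(\bar y):=\min\{\sigma_J\mid\sigma_J>0\}\in(0,\infty].$$
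Thus $\mathcal J(\bar y)$ consists of the index sets that carry a Lagrange multiplier. It is closed under taking supersets within $I(\bar x,\bar y)$. Finally, let
$$\Gamma_\delta(x;\bar y):=\{y\in K(x)\cap B(\bar y,\delta)\mid I(x,y)\in\mathcal J(\bar y)\},$$
$$\rho(x,y):=\operatorname{dist}\big(0,\nabla_yf(x,y)+N_{K(x)}(y)\big).$$
The following lemma does not use calmness.

**Lemma 3.2.** *Let $\eta,\delta>0$ and $0<\varepsilon<\sigma(\bar y)$. The following hold for all $x\in X$ near $\bar x$ and all $y,y'\in K(x)$ near $\bar y$.*

(i) $|\rho(x,y)-\sigma_{I(x,y)}|\le\eta$.

(ii) *If $v\in\nabla_yf(x,y)+N_{K(x)}(y)$ and $\|v\|\le1$, then*
$$f(x,y')\ge f(x,y)+\langle v,y'-y\rangle-\eta\|y'-y\|.$$

(iii) *There is $\hat y\in\Gamma_\delta(x;\bar y)$ with $f(x,\hat y)\le f(x,y)$ and $\varepsilon\|\hat y-y\|\le\mathcal G(x,y)$.*

*Proof.* (i) Both numbers are minima of $\|\nabla_yL\|$ over the same multipliers, taken at $(x,y)$ and at $(\bar x,\bar y)$ respectively. Comparison with the zero multiplier and (2.2) confine the minimizers to a fixed compact set. The claim follows from uniform continuity.

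(ii) Write $v=\nabla_yL(x,y,\lambda,\mu)$ with $\lambda\ge0$ supported in $I(x,y)$. By (2.2), the multipliers are uniformly bounded. We have $f(x,y')\ge L(x,y',\lambda,\mu)$ and $f(x,y)=L(x,y,\lambda,\mu)$. Now apply the mean value theorem to $L(x,\cdot,\lambda,\mu)$ and use the uniform continuity of $\nabla_yL$.

(iii) Since $f(x,\cdot)\ge\varphi(x)$ on $K(x)$, the function $f(x,\cdot)+\varepsilon\|\cdot-y\|$ has a minimizer $\hat y$ on $K(x)$. Comparison with $y$ gives both inequalities. By (2.3), $\hat y\to\bar y$ as $(x,y)\to(\bar x,\bar y)$. The optimality condition gives $\rho(x,\hat y)\le\varepsilon$. Part (i), with tolerance smaller than $\sigma(\bar y)-\varepsilon$, then yields $\sigma_{I(x,\hat y)}<\sigma(\bar y)$. Hence $I(x,\hat y)\in\mathcal J(\bar y)$. $\square$

We can now describe uniform calmness without reference to any constant.

**Theorem 3.3.** *Under (A), the following are equivalent.*

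(a) *Problem (1.2) is uniformly calm near $\bar x$.*

(b) *For each $\bar y\in\Psi(\bar x)$ there is $\delta>0$ such that, for all $x\in X\cap B(\bar x,\delta)$, the set $\Psi(x)\cap B(\bar y,\delta)$ is either empty or equal to $\Gamma_\delta(x;\bar y)$.*

*In this case, let $\bar y$ and $\delta$ be as in* (b), *and let $\beta>1/\sigma(\bar y)$. Then, for all $(x,y)\in\Omega$ near $(\bar x,\bar y)$,*
$$\Psi(x)\cap B(\bar y,\delta)\ne\emptyset\quad\Longrightarrow\quad\operatorname{dist}(y,\Psi(x))\le\beta\,\mathcal G(x,y). \tag{3.1}$$

*Proof.* Assume (a), where we may take $\alpha\ge1$. Fix $\bar y$ and $0<\eta<\min\{1/(3\alpha),\sigma(\bar y)\}$. Choose $\delta$ so that Definition 2.1 applies for $x\in X\cap B(\bar x,\delta)$, and so that Lemma 3.2(i),(ii) apply for these $x$ and for points of $B(\bar y,3\delta)$.

A point $y\in\Psi(x)\cap B(\bar y,\delta)$ has $\rho(x,y)=0$. By Lemma 3.2(i), it lies in $\Gamma_\delta(x;\bar y)$.

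For the reverse inclusion, suppose that $\Psi(x)$ meets $B(\bar y,\delta)$ and that $y\in\Gamma_\delta(x;\bar y)\setminus\Psi(x)$. Let $p$ be a point of $\Psi(x)$ nearest to $y$. Then $p\in B(\bar y,3\delta)$. For $y'\in K(x)$ near $p$,
$$\alpha\,\mathcal G(x,y')\ge\operatorname{dist}(y',\Psi(x))\ge\|y-p\|-\|y-y'\|.$$
So $p$ locally minimizes $f(x,\cdot)+\alpha^{-1}\|\cdot-y\|$ on $K(x)$, and therefore
$$\frac{y-p}{\alpha\|y-p\|}\in\nabla_yf(x,p)+N_{K(x)}(p).$$
Lemma 3.2(ii), applied at $p$, gives $\mathcal G(x,y)\ge(\alpha^{-1}-\eta)\|y-p\|$. On the other hand, $\rho(x,y)\le\eta$ by Lemma 3.2(i). Part (ii), applied at $y$, then gives $\mathcal G(x,y)\le2\eta\|y-p\|$. These two bounds contradict $3\eta<\alpha^{-1}$, which proves (b).

Now assume (b). If $\Psi(x)$ meets $B(\bar y,\delta)$, then the point $\hat y$ of Lemma 3.2(iii), with $\varepsilon=1/\beta$, belongs to $\Psi(x)$. This proves (3.1) on $B(\bar x,\delta')\times B(\bar y,\delta')$ for some $\delta'\le\delta$. Finitely many of the balls $B(\bar y,\delta')$ cover the compact set $\Psi(\bar x)$. By (2.3), they also cover $\Psi(x)$ for $x\in X$ near $\bar x$. They serve as the neighborhoods $V$ in Definition 2.1, with $\alpha$ the largest of the corresponding numbers $\beta$. $\square$

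**Remark 3.4.** Under (A), this gives a local answer to the question in [1] about the calmness constants. If any bounded family of constants exists, then every $\beta>1/\sigma(\bar y)$ can be used near $(\bar x,\bar y)$. The number $\sigma(\bar y)$ comes from finitely many convex quadratic programs built from gradients at that one point.

The proof uses a familiar principle: near a set of weak sharp minima, almost stationary points are solutions. See Burke and Ferris [12] for convex problems and Davis et al. [13] for weakly convex ones, and compare Zheng and Ng [14]. Here the principle is made uniform in $x$, although the neighborhoods in Definition 2.1 are not.

## 4. EXACT PENALIZATION VIA A FINITE REDUCTION

The next result expresses $\varphi$ through one point for each component of $\Psi(\bar x)$. It resembles the local reduction of semi-infinite programming [15], but neither the solutions nor the multipliers need to be locally unique.

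**Theorem 4.1.** *Let (A) hold and let (1.2) be uniformly calm near $\bar x$. Then $\Psi(\bar x)$ has finitely many connected components $S_1,\dots,S_k$. Choose arbitrary points $\bar y_s\in S_s$.*

(i) *We have $\min_s\operatorname{dist}(\bar y_s,\Psi(x))\to0$ as $x\to\bar x$ in $X$.*

(ii) *Let $\delta>0$ be small and put $\Gamma_s(x):=\Gamma_\delta(x;\bar y_s)$. Then $\operatorname{dist}(\bar y_s,\Gamma_s(x))\to0$ for every $s$, as $x\to\bar x$ in $X$. For $x\in X$ near $\bar x$,*
$$\varphi(x)=\min_{1\le s\le k}f(x,y_s)\quad\text{for every choice of }y_s\in\Gamma_s(x). \tag{4.1}$$

*Proof.* We first show that the components are relatively open. Fix $\bar y\in\Psi(\bar x)$, let $p,p'\in\Psi(\bar x)$ tend to $\bar y$, and put $c:=(p+p')/2$. The value of a continuously differentiable function at $c$ differs from the mean of its values at $p$ and $p'$ by $o(\|p-p'\|)$. Apply this to $f$, $g$ and $h$, and use (2.1). We find $c'\in K(\bar x)$ such that $\|c'-c\|$ and $\mathcal G(\bar x,c')$ are both $o(\|p-p'\|)$. By (1.3), $\operatorname{dist}(c,\Psi(\bar x))=o(\|p-p'\|)$. Hence, for $p,p'$ near $\bar y$, some point of $\Psi(\bar x)$ lies within $\frac35\|p-p'\|$ of both.

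Suppose that a point $p\in\Psi(\bar x)$ close to $\bar y$ lies in another component. Since $\Psi(\bar x)$ is compact, it splits into disjoint compact sets $A\ni\bar y$ and $A'\ni p$. Starting from $(\bar y,p)$, repeatedly replace one member of the pair by the intermediate point just found, keeping the pair in $A\times A'$. The distance shrinks by a factor of at most $\frac35$ in each step. All points stay within $\frac52\|p-\bar y\|$ of $\bar y$, so the procedure can be continued indefinitely. Thus $A$ and $A'$ have distance zero, which is impossible. The components are therefore relatively open, and by compactness there are finitely many.

(i) Take $x^j\to\bar x$ in $X$ and put $T:=\{p\mid\operatorname{dist}(p,\Psi(x^j))\to0\}$. This is a closed subset of $\Psi(\bar x)$. To see that it is relatively open, let $\bar y\in T$ and let $p\in\Psi(\bar x)$ be close to $\bar y$. By (2.1) there are $p^j\in K(x^j)$ with $p^j\to p$, and $\mathcal G(x^j,p^j)\to0$ by (2.3). Since $\bar y\in T$, the estimate (3.1) applies for large $j$ and gives $p\in T$.

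So $T$ is a union of components. Every sequence $x^j\to\bar x$ in $X$ has a subsequence for which $T\ne\emptyset$, and then $T$ contains some $\bar y_s$. This proves (i).

(ii) Property (b) of Theorem 3.3 persists when $\delta$ is decreased, so we may take one $\delta$ for all $\bar y_s$. The first claim follows by applying Lemma 3.2(iii) to a point of $K(x)$ nearest to $\bar y_s$. By (i), for $x\in X$ near $\bar x$ the set $\Psi(x)$ meets some ball $B(\bar y_s,\delta)$. For this $s$, Theorem 3.3 gives $\Gamma_s(x)\subseteq\Psi(x)$, so $f(x,y_s)=\varphi(x)$. The other terms in (4.1) are at least $\varphi(x)$. $\square$

We can now say when the assertion of [1] is correct.

**Corollary 4.2.** *Under the assumptions of Theorem 4.1, let $\bar z=(\bar x,\bar y)\in C$ and $\beta>1/\sigma(\bar y)$. The estimate*
$$\operatorname{dist}(y,\Psi(x))\le\beta\,\mathcal G(x,y)\quad\text{for all }(x,y)\in\Omega\text{ near }\bar z \tag{4.2}$$
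*holds if and only if $\operatorname{dist}(\bar y,\Psi(x))\to0$ as $x\to\bar x$ in $X$. In particular, it holds whenever $\Psi(\bar x)$ is connected.*

*If (4.2) holds, $\bar z$ is a local solution, and $F$ is Lipschitz near $\bar z$ with constant $L_F>0$, then (1.1) is partially calm at $\bar z$ with $r=\beta L_F$.*

*Proof.* Sufficiency is (3.1). For necessity, insert in (4.2) a point of $K(x)$ nearest to $\bar y$ and use (2.3). The connected case is Theorem 4.1(i). Finally, let $p\in\Psi(x)$ be nearest to $y$. Then $(x,p)\in C$ is near $\bar z$, so
$$F(\bar z)\le F(x,p)\le F(x,y)+\beta L_F\,\mathcal G(x,y).\qquad\square$$

With several components, formula (4.1) reduces the question to finite systems of inequalities in $n+km$ variables.

**Theorem 4.3.** *Under the assumptions of Theorem 4.1, suppose that $G,H,f,g,h$ are polynomial of degree at most $d$. Let $\bar z=(\bar x,\bar y)\in C$ and $R:=d(6d-3)^{n+km-1}$. Then there is $c>0$ such that*
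$$\operatorname{dist}(z,C)\le c\,\mathcal G(z)^{1/R}\quad\text{for all }z\in\Omega\text{ near }\bar z. \tag{4.3}$$
*If $\bar z$ is a local solution and $F$ is Lipschitz near $\bar z$, then (1.1) is partially calm of order $1/R$ at $\bar z$.*

*Proof.* Choose the representatives in Theorem 4.1 with $\bar y_1=\bar y$. For index sets $J_s\in\mathcal J(\bar y_s)$, consider the following system in $w=(x,y_1,\dots,y_k)$:
$$x\in X,\quad y_s\in K(x),\quad g_i(x,y_s)=0\ \ (i\in J_s),\quad f(x,y_1)\le f(x,y_s)\qquad(1\le s\le k). \tag{4.4}$$
There are finitely many such systems, and $\bar w:=(\bar x,\bar y_1,\dots,\bar y_k)$ solves each of them.

Let $z=(x,y)\in\Omega$ tend to $\bar z$, and fix $0<\varepsilon<\sigma(\bar y)$. Lemma 3.2(iii) gives $y_1\in\Gamma_1(x)$ with $f(x,y_1)\le f(x,y)$ and $\varepsilon\|y_1-y\|\le\mathcal G(z)$. For $s\ge2$, Theorem 4.1(ii) gives $y_s\in\Gamma_s(x)$ with $y_s\to\bar y_s$.

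Put $J_s:=I(x,y_s)$. Then $w$ satisfies (4.4), except possibly for the last group of inequalities, where
$$f(x,y_1)-f(x,y_s)\le f(x,y)-\varphi(x)=\mathcal G(z).$$
Write each equation as two inequalities. By Lemma 2.3, the system has a solution $w'=(x',y_1',\dots,y_k')$ with $\|w'-w\|\le c_1\mathcal G(z)^{1/R}$, where $c_1$ is common to all the systems.

Since $w'\to\bar w$, we eventually have $J_s\subseteq I(x',y_s')\subseteq I(\bar x,\bar y_s)$ and $y_s'\in B(\bar y_s,\delta)$. Hence $y_s'\in\Gamma_s(x')$. Now (4.1) and (4.4) give
$$f(x',y_1')=\min_sf(x',y_s')=\varphi(x').$$
Thus $(x',y_1')\in C$, and its distance from $z$ is at most $\mathcal G(z)/\varepsilon+c_1\mathcal G(z)^{1/R}$. This proves (4.3). The last assertion follows as in Corollary 4.2. $\square$

The exponent does not depend on the number of constraints, and no qualification is imposed on $X$.

## 5. LOWER BOUNDS

Both constructions in this section use chains of powers, as in the standard examples for effective Łojasiewicz inequalities; see Kollár [16]. The additional idea is that the same lower level variables carry a different chain at each tied solution. The upper level variables then link these chains in series.

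**Theorem 5.1.** *Let $2\le k\le n$, $m\ge1$, $d\ge8k$ and $\ell:=\lfloor d/(4k)\rfloor$. There is a bilevel program with linear $F$, compact $X$ and polynomial data of degree at most $d$ such that:*

(i) *it has a unique global solution $\bar z=(0,\bar y)$, assumption (A) and the MFCQ for $X$ hold at $0$, and $\Psi(0)$ consists of $k$ points;*

(ii) *the lower level problem is uniformly calm;*

(iii) *partial calmness of order $\theta$ at $\bar z$ requires $1/\theta\ge2\ell^{\,n+km}$.*

*Proof.* Note that $\ell\ge2$. Put
$$X:=\{x\in[-\tfrac13,\tfrac13]^n\mid x_{i+1}=x_i^\ell,\ 1\le i\le n-k\}.$$
The constraints active at $0$ have linearly independent gradients. Write $\xi_s:=x_{n-k+s}$ for $1\le s\le k$, and $\xi_{k+1}:=0$. In this proof, $y_1,\dots,y_m$ are the coordinates of $y$. Let
$$\pi(t):=\prod_{s=1}^k(t-s),\qquad u_1:=\pi(y_1),\qquad u_j:=y_j\ \ (j\ge2),\qquad e_s:=y_1-s-\xi_s^\ell.$$
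Define
$$K(x):=\Big\{y\ \Big|\ \prod_{s=1}^ke_s=0,\ \ y_{j+1}=u_j^\ell\ \ (1\le j<m)\Big\},$$
$$q_s:=(\xi_{s+1}-u_m^\ell)\prod_{i\ne s}e_i,\qquad f:=q_k^2-\sum_{s<k}q_s^2,\qquad F:=-x_1-y_1.$$
All degrees are at most $4k\ell\le d$.

For $x\in X$, the numbers $s+\xi_s^\ell$ are distinct. So $K(x)$ consists of $k$ points $y^s(x)$, with first coordinates $s+\xi_s^\ell$. At each of them, the Jacobian of the constraints in $y$ is triangular and nonsingular. Hence (A) holds. Since $K(x)$ is finite, (ii) holds with any $\alpha>0$.

At $y^s(x)$ we have $q_i=0$ for $i\ne s$, and
$$u_m^\ell=a_s(\xi_s),\qquad\text{where } a_s(t):=\pi(s+t^\ell)^{\ell^m}.$$
On $[-\frac13,\frac13]$, the function $a_s$ vanishes only at $0$, and it does so to order $\ell^{m+1}$. The remaining term $q_s$ equals $\xi_{s+1}-a_s(\xi_s)$ times a bounded nonzero factor.

It follows that $f(x,y^k(x))\ge0\ge f(x,y^s(x))$ for $s<k$. So $y^k(x)\in\Psi(x)$ if and only if $\xi_{s+1}=a_s(\xi_s)$ for all $s\le k$. Working downwards from $\xi_{k+1}=0$, this means $\xi_k=\dots=\xi_1=0$, that is, $x=0$. At $x=0$ all $k$ points are solutions.

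Put $\bar y:=y^k(0)$. Then $F(\bar z)=-k$. Every other point of $C$ has $y=y^s(x)$ with $s<k$, and hence $F\ge-\frac13-(k-1)-\frac19>-k$. This proves (i).

For small $\tau>0$, take $x\in X$ with $x_1=\tau$ and $\xi_{s+1}=a_s(\xi_s)$ for $s<k$. Put $z_\tau:=(x,y^k(x))\in\Omega$. Then $z_\tau\to\bar z$ and $\varphi(x)=0$. Since $\xi_1=\tau^{\ell^{n-k}}$, the number $a_k(\xi_k)$ vanishes in $\tau$ to order $\ell^{n-k}\ell^{(m+1)k}=\ell^{n+km}$. Therefore
$$\mathcal G(z_\tau)=O\big(\tau^{2\ell^{n+km}}\big),\qquad F(z_\tau)-F(\bar z)=-\tau+O(\tau^2),$$
which proves (iii). $\square$

Theorems 4.3 and 5.1 together give (1.4).

In Theorem 5.1 the degree is large, and uniform calmness holds only because $K(x)$ is finite. The next family works already for $d=2$ and has convex feasible sets with interior. It also satisfies the condition of [1, Theorem 4.5],
$$-\nabla_yf(x,y)\notin\operatorname{bd}N_{K(x)}(y)\quad\text{for all }x\in X,\ y\in\Psi(x). \tag{5.1}$$

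**Theorem 5.2.** *Let $3\le k\le n+1$ and $m\ge4$, and let $d\ge2$ be even. There is a bilevel program with affine $F$ and polynomial data of degree at most $d$ such that:*

(i) *all constraints are jointly convex inequalities, $\Omega$ is compact, Slater's condition holds for $X$ and for each $K(x)$ with $x\in X$, and $f$ is concave and independent of $x$;*

(ii) *the lower level problem is uniformly calm with $\alpha=2$ and satisfies (5.1);*

(iii) *there is a unique global solution $\bar z=(0,\bar y)$, the set $\Psi(0)$ consists of $k$ points, and partial calmness of order $\theta$ at $\bar z$ requires*
$$1/\theta\ge d^{\,n+(k-1)(m-4)}.$$

*Proof.* Put $\ell:=m-3$, $D:=d^\ell$ and
$$X:=\{x\in[0,\tfrac18]^n\mid x_i^d\le x_{i+1},\ 1\le i\le n-k+1\}.$$
Write $\xi_s:=x_{n-k+1+s}$ for $1\le s<k$, and $\xi_k:=\xi_{k+1}:=0$.

Let $P\subset\mathbb R^2$ be a regular polygon with vertices $p_1,\dots,p_k$ on the unit circle. Put $\chi_s(t):=b\,(1-\langle p_s,t\rangle)$, with $b$ so large that $\chi_s(p_i)\ge1$ for $i\ne s$. Then $\chi_s\ge0$ on $P$ and $\chi_s(p_s)=0$. There is $c_0>0$ with
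$$1-\|t\|^2\ge c_0\min_s\|t-p_s\|\qquad(t\in P). \tag{5.2}$$
Indeed, the left side is positive away from the vertices. It also equals $2\langle p_s,p_s-t\rangle-\|t-p_s\|^2$, and on $P$ the first term is at least a positive multiple of $\|t-p_s\|$.

Write $y=(t,u,v)\in\mathbb R^2\times\mathbb R^\ell\times\mathbb R$, and define $K(x)$ by
$$t\in P,\qquad u\in[0,\tfrac14]^\ell,\qquad v\le1,\qquad u_{j+1}\ge u_j^d\quad(1\le j<\ell),$$
$$u_1\ge\xi_s-\chi_s(t),\qquad v\ge\xi_{s+1}-\xi_s-\chi_s(t)\qquad(1\le s\le k).$$
With a constant $M>0$ to be fixed below, let
$$f(y):=M(1-\|t\|^2)+v+\sum_{j=1}^\ell(u_j-u_j^d),\qquad F(x,y):=\chi_k(t)-x_1.$$
Slater points are given by $x_i=\frac1{16}$ and by $t=0$, $u_j=\frac15$, $v=\frac12$. So (i) holds, and with it (A).

To solve the lower level problem, put
$$A(x,t):=\max_s(\xi_s-\chi_s(t))^+,\qquad A'(x,t):=\max_s(\xi_{s+1}-\xi_s-\chi_s(t)),$$
$$Y(x,t):=\big(t,\ A,A^d,\dots,A^{d^{\ell-1}},\ A'\big).$$
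For $x\in X$ and $t\in P$ we have $Y(x,t)\in K(x)$. Every $y=(t,u,v)\in K(x)$ satisfies $y\ge Y(x,t)$ componentwise. The derivative of $a\mapsto a-a^d$ is at least $\frac12$ on $[0,\frac14]$, so
$$f(y)\ge f(Y(x,t))+\tfrac12\|y-Y(x,t)\|. \tag{5.3}$$
At $Y(x,t)$ the sum in $f$ telescopes, and
$$f(Y(x,t))=M(1-\|t\|^2)+\psi(x,t),\qquad\psi:=A'+A-A^D.$$
At $t=p_s$ we have $A=\xi_s$ and $A'=\xi_{s+1}-\xi_s$. Hence the point $y^s(x):=Y(x,p_s)$ has the cost
$$\phi_s(x):=\xi_{s+1}-\xi_s^D.$$

Let $L_0$ be a Lipschitz constant for both $Y(x,\cdot)$ and $\psi(x,\cdot)$ on $P$, valid for all $x\in X$. It does not depend on $M$, and we set $M:=2L_0/c_0$. If $p_s$ is a vertex nearest to $t$, then (5.2) gives
$$f(Y(x,t))\ge\phi_s(x)+L_0\|t-p_s\|\ge\phi_s(x)+\|Y(x,t)-y^s(x)\|.$$
Together with (5.3), this yields
$$f(y)\ge\phi_s(x)+\tfrac12\|y-y^s(x)\|. \tag{5.4}$$
Consequently $\varphi=\min_s\phi_s$ and $\Psi(x)=\{y^s(x)\mid\phi_s(x)=\varphi(x)\}$.

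Near a solution $y^s(x)$, the vertex nearest to $t$ is $p_s$. So (5.4) gives uniform calmness with $\alpha=2$. Since $K(x)$ is convex, it also gives
$$\langle\nabla f(y^s(x)),y-y^s(x)\rangle\ge\tfrac12\|y-y^s(x)\|\quad\text{for all }y\in K(x).$$
Thus $-\nabla f(y^s(x))$ lies in the interior of the normal cone. This proves (ii).

The point $\bar y:=y^k(x)=(p_k,0,0)$ does not depend on $x$, and $\phi_k=0$. So $\bar y\in\Psi(x)$ if and only if $\xi_{s+1}\ge\xi_s^D$ for all $s<k$. As $\xi_k=0$, this is equivalent to $x=0$. At $x=0$ all $k$ points $y^s(0)$ are solutions. Moreover $F(\bar z)=0$, while $F\ge\frac78$ on the rest of $C$.

Finally, for small $\tau>0$ let $x_1=\tau$, let $x_{i+1}=x_i^d$ for $i\le n-k+1$, and let $\xi_{s+1}=\xi_s^D$ for $s\le k-2$. Then $(x,\bar y)\in\Omega$ and $F(x,\bar y)=-\tau$, whereas
$$\mathcal G(x,\bar y)=\xi_{k-1}^D=\tau^{d^{\,n-k+1}D^{k-1}}.$$
Since $d^{\,n-k+1}D^{k-1}=d^{\,n+(k-1)(m-4)}$, this proves (iii). $\square$

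For $d=2$ and $k=n+1$, the bound reads $1/\theta\ge2^{n(m-3)}$. So quadratic bilevel programs admit no general bound of the form $1/\theta\le2^{O(n+m)}$, even under uniform calmness.

We finish by showing that neither the uniformity nor the MFCQ can be dropped from Section 4.

**Example 5.3.** In the program of Theorem 5.2 with $k=n+1$, add a variable $x_0\in[0,1]$, and replace $f$ and $F$ by $x_0f$ and $x_0F$. For $x_0=0$ the lower level solution set is $K(x)$, which is connected, and calmness is trivial. For $x_0>0$ calmness holds with the constant $2/x_0$. The point $(0,\bar z)$ is a global solution. Partial calmness of order $\theta$ there, restricted to a fixed small $x_0>0$, gives the same order for the original program. Hence $1/\theta\ge d^{\,n(m-3)}$ is still necessary, although there is only one component.

**Example 5.4.** Let $X:=[-1,1]$, $K(x):=\{y\mid y(y-x)=0\}$, $f:=y^2$ and $F:=y$. Then $\Psi(x)=\{0\}$ for all $x$, and uniform calmness holds, but the MFCQ fails at the global solution $(0,0)$. Since $(F+r\mathcal G)(x,x)=x+rx^2$, the problem is not partially calm there.

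## 6. CONCLUSION

Under assumption (A), uniform calmness is a property of active index sets, and its constants can be computed locally from first derivatives. It controls the follower near each component of the solution set, but it does not control which component remains optimal when the parameter moves. For this reason it gives partial calmness when there is one component and can fail to do so when there are two.

For polynomial data and fixed dimensions with $2\le k\le n$, the worst reciprocal order of exact penalization grows exactly like $d^{n+km}$. We have not determined the exact power of $d$ for $k>n$, nor the best constants in (1.4).
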